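# A NOTE ON THE EXACT LABEL COMPLEXITY OF NOISY SMOOTH PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that actively learning a noisy smooth problem with a nondegenerate optimum to expected excess error $\epsilon$ takes $(1+o(1))(\Delta/4\epsilon)^2$ labels in the local minimax sense, where $\Delta$ is the noise-weighted mass of the region in which the $\epsilon$-optimal hypotheses disagree. One algorithm attains this on every such problem. We also determine the dependence on the confidence, and show that the same region dictates where an optimal learner must query.

We determine the label complexity of agnostic active learning for smooth problems, one problem at a time and including the leading constant. It was shown in [Fri09] that smooth classes with $m$ parameters have a bounded disagreement coefficient $\theta$, and in [Mah11] that its limiting value is $O(m)$. These results matter because $\theta$ controls the standard upper bounds. If the squared distance to the best hypothesis is at most $\beta$ times the excess error, then up to logarithmic factors $\beta\theta(\mathrm{vc}+\log\frac1\delta)/\epsilon$ labels suffice, where $\mathrm{vc}$ is the VC dimension [Han14]. The resulting guarantee is quadratic in $m$, and it leaves open whether disagreement measures the true difficulty of a given problem. We show that it does, once it is measured on the $\epsilon$-optimal hypotheses and squared. In particular, the asymptotic cost is $O(\beta(m+\log\frac1\delta)/\epsilon)$.

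The setting is as follows. The instance $X\in\mathbb R^d$ has a bounded density $p$ vanishing outside a compact set $\mathcal X$. The label $Y\in\{\pm1\}$ has conditional mean $\eta(x)$ and conditional standard deviation $\sigma=\sqrt{1-\eta^2}$. The hypotheses are $s_h=\operatorname{sign}f(\cdot,h)$, where $f$ is $C^1$ on $\mathbb R^d\times\mathbb R^m$ and $h$ ranges over a compact set $H$. Let $R(h)=P(s_h(X)\ne Y)$ be minimized over $H$ at an interior point $h^*$, and put

$$\Gamma=\{x\in\mathcal X: f(x,h^*)=0\},\qquad a_x=\nabla_hf(x,h^*).$$

Let $\mu$ be surface measure on $\Gamma$ weighted by $p/|\nabla_xf(\cdot,h^*)|$. Call the problem *regular* if the following hold.

1. $R$ is differentiable near $h^*$, with $\nabla R(h)=M(h-h^*)+o(|h-h^*|)$ for a positive definite $M$. Outside each neighbourhood of $h^*$, $R-R(h^*)$ is bounded away from zero on $H$.
2. $\nabla_xf(\cdot,h^*)\neq0$ on $\Gamma$, and $p$ and $\eta$ are continuous at surface-almost every point of $\Gamma$.
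3. $\sigma$ is bounded away from zero near $\Gamma$, and $a_x$ is not $\mu$-almost everywhere zero.

There is no model for $\eta$, and the Bayes classifier need not be in the class. Condition 2 excludes a jump of $\eta$ along $\Gamma$, as in the noiseless case, where the rate is exponential.

Let $H_\epsilon=\{h\in H:R(h)\le R(h^*)+\epsilon\}$, and let $\mathrm{DIS}(H_\epsilon)$ be the set of points at which two of its members disagree. Define

$$\Delta(\epsilon)=\mathrm E[\sigma(X);\,X\in \mathrm{DIS}(H_\epsilon)],\qquad r(\epsilon)=\sup_{h,h'\in H_\epsilon}\mathrm E[\sigma(X);\,s_h(X)\ne s_{h'}(X)].$$

When $h^*$ is the Bayes classifier, $\sigma=1$ $\mu$-almost everywhere, and asymptotically these are the ordinary disagreement mass and diameter of $H_\epsilon$.

A *learner* queries points adaptively, receives conditionally independent labels, and outputs some $\hat h\in H$. Any single problem can be solved by guessing its answer, so we use the local minimax criterion of Hájek and Le Cam. Let $\mathcal G_L$ be the set of $L$-Lipschitz functions on $\mathbb R^d$ bounded by $L$. Let $\mathcal N_L(\epsilon)$ consist of the problems with density $p$ and label mean $\eta+\sqrt\epsilon\,\sigma^2g$, for $g\in\mathcal G_L$.

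Let $\Lambda_L(\epsilon)$ be the least number of labels with which some learner has expected excess error at most $\epsilon$ throughout $\mathcal N_L(\epsilon)$. Define $\Lambda_L(\epsilon,\delta)$ in the same way for excess error at most $\epsilon$ with probability at least $1-\delta$. Here the learner may know $p$ and $\eta$, and may query arbitrary points. We write $\Lambda\simeq F$ if $\lim_{L\to\infty}\limsup_{\epsilon\to0}|\Lambda_L/F-1|=0$.

**Theorem 1.** *Consider a regular problem.*

*(a) We have*

$$\Lambda(\epsilon)\simeq\left(\frac{\Delta(\epsilon)}{4\epsilon}\right)^2.\tag{1}$$

*Call a learner optimal if, with $1+o(1)$ times this many labels, its expected excess error is at most $(1+o(1))\epsilon$ on $\mathcal N_L(\epsilon)$ for every $L$. One learner, given only $f$, $H$ and its budget $n$, is optimal for every regular problem. It queries only within a pool of $O(n^{3/2}\log n)$ random points.*

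*(b) For each $\delta\in(0,1)$ we have $\Lambda(\epsilon,\delta)\simeq Q_\delta/\epsilon$, with $Q_\delta$ given by (3) below. For $\delta\le1/20$ and small $\epsilon$, the quantity $Q_\delta/\epsilon$ lies between two absolute positive constant multiples of*

$$\frac{\Delta(\epsilon)^2+r(\epsilon)^2\log\frac1\delta}{\epsilon^2}.\tag{2}$$

*Moreover $1\le\lim_{\epsilon\to0}\Delta(\epsilon)/r(\epsilon)\le\sqrt{\pi m/2}$.*

*(c) The distribution with density proportional to $\sigma p$ on $\mathrm{DIS}(H_\epsilon)$ has a weak limit $\nu$. If, under $\eta$, the empirical distribution of an optimal learner's queries converges weakly in probability to a fixed distribution, then that distribution is $\nu$.*

The ratio $\Delta/r$ is the quantity in Proposition 1 of [Mah11], with $H_\epsilon$ as the convex body and $\sigma(x)a_x$ as the vectors. So the numerator there governs the cost of learning, and the denominator governs the cost of confidence. Neither $m$ nor the VC dimension appears in (1) or (2). Unlike the bound from [Han14], the theorem is asymptotic: the problem is fixed and $\epsilon\to0$.

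The order $1/\epsilon$ is well known [CN08, Han14], and [DFN24] obtains the corresponding parametric rate, up to logarithms, for high-dimensional linear thresholds. For a single threshold, the constant in (1) is that of adaptive Robbins–Monro search [LR79]. The factor $\theta$ is reduced in [ZC14], and removed from the leading term of the worst-case agnostic bound in [Han25]. Instance-dependent upper bounds, with a lower bound for the term in $\log\frac1\delta$, are given in [KZJJ21]. Optimal designs under a parametric model for the data are studied in [CKNS15, SM26]. We know of no earlier matching bounds for individual agnostic smooth problems with exact, or even dimension-free, constants.

The proof borrows boundary integrals from [KP90], spherical gradient estimates from [FKM05], and Neyman allocation with a control variate as in [ZrC24]. Likelihood expansions for adaptive designs, like the one in our lower bound, appear in [Arm22].

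We need some notation. Put $v_x=M^{-1/2}a_x$ and $|v|_A=\sqrt{v^tAv}$. For positive definite $A$, let

$$S_A=\int\sigma|v|_A\,d\mu,\qquad \Sigma_A=S_A\int\sigma\frac{vv^t}{|v|_A}\,d\mu,\qquad S=S_I,\qquad T=\sup_{|u|=1}\int\sigma|v^tu|\,d\mu,$$

with $0/0=0$. Both $S$ and $T$ are positive. The constant in part (b) is

$$Q_\delta=\inf_{A\succ0}\ \big\{\text{the }(1-\delta)\text{-quantile of }|Z|^2/2,\ \ Z\sim N(0,\Sigma_A)\big\}.\tag{3}$$

Below, $c$ and $C$ denote positive constants independent of $n$ and $\epsilon$. All our local computations rest on the following lemma.

**Lemma 2.** *Let $h_n\to h^*$ and $0<b_n\to0$. Let $K_n$ be uniformly bounded Borel functions that vanish on $\{x\in\mathcal X:|f(x,h_n)|>Cb_n\}$. Suppose that, for $d\mu\,ds$-almost every $(x,s)$, we have $K_n(x_n)\to K(x,s)$ whenever $x_n\to x$ and $f(x_n,h_n)=b_ns$. Then*

$$b_n^{-1}\,\mathrm E K_n(X)\to\iint K(x,s)\,ds\,d\mu(x).$$

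**Proof :**
(Lemma 2) By compactness, the band $\{x\in\mathcal X:|f(x,h_n)|\le Cb_n\}$ eventually lies in any given neighbourhood of $\Gamma$. Using a finite partition of unity, we may work in a closed box on which one partial derivative, say $\partial_1f(\cdot,h^*)$, does not vanish.

Replace the first coordinate by $s=f(x,h_n)/b_n$, and let $x'$ denote the remaining coordinates. The integrand becomes $K_np/|\partial_1f|$ times the cutoff, which is bounded and has bounded support. The point with coordinates $(s,x')$ tends to the zero of $f(\cdot,h^*)$ with the same $x'$. The claim follows from condition 2 and dominated convergence, since $dx'/|\partial_1f|$ is surface measure divided by $|\nabla_xf|$. ∎

The lemma applies to arbitrary sequences, so its consequences hold uniformly. For example,

$$P(|f(X,h)|\le Cb)=O(b)\tag{4}$$

uniformly for $h$ near $h^*$ and small $b$. In particular $R$ is Lipschitz near $h^*$. Uniformity in $g\in\mathcal G_L$ follows by passing to locally uniformly convergent subsequences.

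It is convenient to index the perturbations by the number $n$ of labels. Let $\eta_g=\eta+\sigma^2g/\sqrt n$, let $R_g$ be the corresponding error, and let $e_g=R_g-\inf_HR_g$. Put

$$z(h)=\sqrt n\,M^{1/2}(h-h^*),\qquad\psi(g)=\int\sigma^2g\,v\,d\mu .$$

**Lemma 3.** *We have $\Delta(\epsilon)\sim\sqrt{8\epsilon}\,S$, $r(\epsilon)\sim\sqrt{8\epsilon}\,T$ and $d\nu=\sigma|v|\,d\mu/S$. Also, uniformly in $g\in\mathcal G_L$,*

$$\begin{aligned}&n\,e_g(h)=\tfrac12|z(h)-\psi(g)|^2+o(1)&&\text{for bounded }z(h),\\ &c|z(h)|^2-C\le n\,e_g(h)\le C(1+|z(h)|^2)&&\text{for all }h\in H.\end{aligned}\tag{5}$$

**Proof :**
(Lemma 3) Take $b=\sqrt{2\epsilon}$ and $u=M^{1/2}(h-h^*)/b$. By condition 1, the image of $H_\epsilon$ in these coordinates lies between centred balls of radii $1\pm o(1)$. If $x_n\to x$ and $f(x_n,h^*)=bs$, then $f(x_n,h)/b=s+v_x^tu+o(1)$.

So in the limit $\mathrm{DIS}(H_\epsilon)$ is described by $|s|<|v_x|$, and two hypotheses $u,u'$ disagree on an interval of $s$ of length $|v_x^t(u-u')|$. Lemma 2 gives the formulas for $\Delta$ and $r$. Inserting a continuous test function gives the formula for $\nu$.

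Next,

$$R_g(h)-R_g(h^*)=R(h)-R(h^*)-n^{-1/2}\,\mathrm E\big[\sigma^2g\,(s_h-s_{h^*})/2\big].$$

By Lemma 2 with $b=|h-h^*|$, the expectation is $(h-h^*)^t\int\sigma^2g\,a\,d\mu+o(b)$. It is also $O(b)$ on all of $H$, while $cb^2\le R(h)-R(h^*)\le Cb^2$ there. Hence $n(R_g(h)-R_g(h^*))$ equals $\frac12|z|^2-z^t\psi(g)+o(1)$ for bounded $z$, and always lies between $c|z|^2-C|z|$ and $C(|z|^2+|z|)$. Its infimum is therefore $-\frac12|\psi(g)|^2+o(1)$, which gives (5). ∎

**Lemma 4.** *(i) $\operatorname{tr}(A\Sigma_A)=S_A^2$, $\operatorname{tr}\Sigma_A\ge S^2$ and $\|\Sigma_A\|\ge T^2$.*

*(ii) Suppose $\Sigma\succeq0$ satisfies $\operatorname{tr}(A\Sigma)\ge S_A^2$ for all $A\succ0$. Then for each $\gamma>0$ there is an $A$, of condition number at most $m(1+\|\Sigma\|/\gamma)$, with $\Sigma_A\preceq\Sigma+\gamma I$.*

*(iii) $S_A^2\le\frac\pi2T^2\operatorname{tr}A$ for all $A$. Some $A$ has both $\operatorname{tr}\Sigma_A\le2S^2$ and $\|\Sigma_A\|\le4T^2$.*

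**Proof :**
(Lemma 4) By Cauchy–Schwarz, $\operatorname{tr}(A'\Sigma_A)\ge(\int\sigma|v|_{A'}d\mu)^2$ for every $A'\succeq0$, with equality at $A'=A$. Taking $A'=I$ and $A'=uu^t$ gives (i).

For (ii), maximize $S_A^2-\operatorname{tr}(A\Sigma)+\frac\gamma m\log\det A$ over $A\succ0$ with $\operatorname{tr}A=1$. The logarithm ensures that the maximum is attained. The gradient of $S_A^2$ is $\Sigma_A$, so at the maximum

$$\Sigma_A-\Sigma+\tfrac\gamma mA^{-1}=\lambda I$$

for some $\lambda$. Multiplying by $A$ and taking traces gives $\lambda\le\gamma$. Thus $\Sigma_A\preceq\Sigma+\gamma I$ and $\frac\gamma mA^{-1}\preceq\Sigma+\gamma I$, which proves (ii).

Part (iii) is a form of the little Grothendieck theorem. As in [Mah11], we average over a random direction. For $\zeta\sim N(0,A)$,

$$\sqrt{2/\pi}\,S_A=\mathrm E\int\sigma|v^t\zeta|\,d\mu\le T\,\mathrm E|\zeta|\le T\sqrt{\operatorname{tr}A}.$$

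So (ii) applies to $\frac\pi2T^2I$, and gives an $A'$ with $\Sigma_{A'}\preceq2T^2I$. Let $A=I/S^2+A'/S_{A'}^2$. Then $|v|_A$ lies between the maximum and the sum of $|v|/S$ and $|v|_{A'}/S_{A'}$. Hence $S_A\le2$, $\Sigma_A\preceq2\Sigma_I$ and $\Sigma_A\preceq2\Sigma_{A'}$. ∎

For a nondecreasing $\ell\ge0$, write $V_\ell(\Sigma)=\mathrm E\,\ell(|Z|^2/2)$, where $Z\sim N(0,\Sigma)$. Anderson's inequality [And55] says that $\mathrm E\,\ell(|Z+w|^2/2)\ge V_\ell(\Sigma)$ for every vector $w$. It follows that $V_\ell$ is nondecreasing in $\Sigma$.

**Proposition 5.** *For every bounded, continuous, nondecreasing $\ell\ge0$,*

$$\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf\ \sup_{g\in\mathcal G_L}\mathrm E_g\,\ell(n\,e_g(\hat h))\ \ge\ \inf_{A\succ0}V_\ell(\Sigma_A),$$

*where the infimum on the left is over all learners with $n$ labels.*

**Proof :**
(Proposition 5) We cut $\Gamma$ into small pieces and perturb them independently, so that each query carries information about at most one piece.

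Fix $\gamma>0$. By inner regularity there are disjoint compact sets $\Gamma_1,\dots,\Gamma_J\subseteq\Gamma$, consisting of continuity points of $\eta$, that cover all but $\gamma$ of the measure $\mu$ and on each of which $x$, $\sigma(x)$ and $v_x$ vary by at most $\gamma$. Let $\sigma_j=\gamma+\sup_{\Gamma_j}\sigma$. Choose disjoint compact neighbourhoods $O_j$ of the $\Gamma_j$, of diameter at most $2\gamma$, with $\sigma\le\sigma_j$ on $O_j$. Choose Lipschitz functions $0\le\phi_j\le1/\sigma_j$ that equal $1/\sigma_j$ on $\Gamma_j$ and vanish off $O_j$.

Then $\sigma\phi_j\le1$ everywhere, and $|\sigma^2\phi_j-\sigma|\le2\gamma$ on $\Gamma_j$. So the vectors $\psi_j=\psi(\phi_j)$ satisfy

$$\sum_j\Big|\,|\psi_j|_A-\int_{\Gamma_j}\sigma|v|_A\,d\mu\,\Big|=O(\gamma)\qquad\text{for }\|A\|\le1,\tag{6}$$

with a constant that depends only on the problem.

Let $g=\sum_ju_j\phi_j$, where $u$ is drawn from $N(0,\lambda I_J)$ conditioned on $|u|\le\rho$. For large $L$ all these functions lie in $\mathcal G_L$. We may assume that the learner makes exactly $n$ queries $x_k$, with answers $Y_k$. Its own randomness and its choices of queries cancel from the likelihood ratio of $u$ against $0$. That ratio is

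$$\prod_{k=1}^n\Big(1+\frac{(Y_k-\eta(x_k))\,g(x_k)}{\sqrt n}\Big)=\exp\Big(\sum_j\big(u_jW_j-\tfrac12q_ju_j^2\big)+O(n^{-1/2})\Big),\tag{7}$$

where

$$W_j=\frac1{\sqrt n}\sum_k(Y_k-\eta(x_k))\phi_j(x_k),\qquad q_j=\frac1n\sum_k(Y_k-\eta(x_k))^2\phi_j(x_k)^2.$$

The error term is uniform over all transcripts and all $|u|\le\rho$. Let $\Pi$ be the Gaussian law with independent coordinates of variances $(q_j+1/\lambda)^{-1}$ and means $W_j/(q_j+1/\lambda)$. By (7), on the ball $|u|\le\rho$ the posterior density is at least $1-o(1)$ times the density of $\Pi$.

Given $u$, each $W_j$ is a martingale of bounded variance plus a drift of size at most $|u_j|$. Hence $\mathrm E|W|^2$ is bounded independently of $\rho$, and $\mathrm E\,\Pi(|u|>\rho)\le C_{\gamma,\lambda}/\rho^2$. Let $n_j$ be the number of queries in $O_j$. The conditional mean of $(Y_k-\eta(x_k))^2$ is $\sigma(x_k)^2+O(n^{-1/2})$, so $q_j\le n_j/n+o_P(1)$. These estimates are uniform over learners.

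By (5), $\ell(n\,e_g(h))=\ell(\frac12|z(h)-\sum_ju_j\psi_j|^2)+o(1)$ uniformly in $h\in H$. Applying Anderson's inequality under $\Pi$, we obtain the following bound on the Bayes risk:

$$\mathrm E\,\ell(n\,e_g(\hat h))\ge\mathrm E\,V_\ell(\hat\Sigma)-\frac{C_{\gamma,\lambda,\ell}}{\rho^2}-o(1),\qquad\hat\Sigma=\sum_j\frac{\psi_j\psi_j^t}{n_j/n+1/\lambda}.\tag{8}$$

Take $\lambda\ge J/\gamma$. Since $\sum_jn_j\le n$, Cauchy–Schwarz and (6) give, whenever $\operatorname{tr}A=1$,

$$\operatorname{tr}(A\hat\Sigma)\ge\frac{(\sum_j|\psi_j|_A)^2}{1+J/\lambda}\ge S_A^2-O(\gamma).$$

By Lemma 4(ii), $\hat\Sigma+O(\gamma)I\succeq\Sigma_A$ for some $A$. The function $z\mapsto\ell(|z|^2/2)$ is bounded and uniformly continuous. So adding $O(\gamma)I$ changes $V_\ell$ by an amount that tends to zero with $\gamma$, uniformly in $\hat\Sigma$. Now let $n\to\infty$, then $\rho\to\infty$, then $\gamma\to0$. ∎

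For the upper bound, we use each label near the current decision boundary as a stochastic gradient of $R$.

**Proposition 6.** *For each $A\succ0$ there is a learner, depending only on $f$, $H$, $A$ and $n$, that labels at most $n$ out of $O(n^{3/2}\log n)$ random points and has the following property. For every regular problem, every $L$ and every sequence $g=g_n\in\mathcal G_L$, under $\eta_g$,*

$$z(\hat h)-\psi(g)\to N(0,\Sigma_A)\ \text{ in law},\qquad n\,\mathrm E\,e_g(\hat h)\to\tfrac12\operatorname{tr}\Sigma_A.$$

**Proof :**
(Proposition 6) The learner first labels a pilot sample of $n_0=\lceil n/\log n\rceil$ random points. Let $\hat R$ be the empirical error on this sample. The learner computes three things.

* A minimizer $\tilde h$ of $\hat R$ over a fixed $1/n$-net of $H$ of size $O(n^m)$.
* The matrix $\hat M_{ij}=\tau^{-2}\big[\hat R(\tilde h+\tau \mathbf e_i+\tau \mathbf e_j)-\hat R(\tilde h+\tau \mathbf e_i)-\hat R(\tilde h+\tau \mathbf e_j)+\hat R(\tilde h)\big]$, where $\tau=n^{-1/6}$.
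* A histogram $\hat\eta$ on a grid of cubes of volume $n^{-1/4}$. It equals the mean label on cubes with at least $\sqrt n$ pilot points, and $0$ on the others. Put $\hat\sigma=\sqrt{1-\hat\eta^2}$.

If $\hat M$ is not positive definite, the learner outputs $\tilde h$.

By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1/n)$. At all net points and their shifts above, $|\hat R-R|=O(n^{-1/2}\log n)$. Every cube of probability at least $n^{-1/3}$ contains at least $\sqrt n$ pilot points. On every cube with that many points, $\hat\eta$ is within $n^{-1/5}$ of the conditional mean of $\eta_g$.

We condition on such a pilot sample, and all estimates below are uniform over these samples. Condition 1 gives $|\tilde h-h^*|\le n^{-1/5}$ for large $n$. Since this is $o(\tau)$, it also gives $\hat M=M+o(1)$. If $p$ and $\eta$ are continuous at $x$ and $p(x)>0$, then $\hat\eta(x_n)\to\eta(x)$ whenever $x_n\to x$. By condition 3, $\hat\sigma\ge c$ on a fixed neighbourhood of $\Gamma$.

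Let $b=n^{-1/2}$, let $U$ be uniform on the unit sphere of $\mathbb R^m$, and define

$$D_h(x)=\frac m{2b}\,\mathrm E_U\big[U\,s_{h+bU}(x)\big].$$

Consider only $h$ with $|h-h^*|\le n^{-1/6}$ for now. We have $|D_h|\le m/(2b)$, and on $\mathcal X$ the vector $D_h$ vanishes unless $|f(x,h)|\le Cb$. In the sense of Lemma 2, $bD_h$ converges to $\frac m2\mathrm E[U\operatorname{sign}(s+a_x^tU)]$. By symmetry this is a nonnegative multiple of $a_x$, and its integral over $s$ is $m\,\mathrm E[UU^t]a_x=a_x$. So for continuous $F$ that is positively homogeneous of degree one,

$$\mathrm E\big[\varphi_n(X)F(D_h(X))\big]\to\int\varphi(x)F(a_x)\,d\mu.\tag{9}$$

This holds whenever the $\varphi_n$ are uniformly bounded near $\Gamma$ and, for $\mu$-almost every $x$, $x_n\to x$ implies $\varphi_n(x_n)\to\varphi(x)$. We may also let $F$ vary with $n$, provided it converges uniformly on the unit sphere.

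Since $\mathrm E[\eta s_h]=1-2R(h)$, we have $\mathrm E[\eta D_h]=-\frac mb\mathrm E[U\,R(h+bU)]$. By the divergence theorem, this is minus the average of $\nabla R$ over the ball of radius $b$ about $h$. Define $h_g$ by $z(h_g)=\psi(g)$. Then condition 1 and (9) give

$$\mathrm E[\eta_gD_h]=-M(h-h_g)+o(|h-h_g|+n^{-1/2}).\tag{10}$$

The learner estimates this vector with one label. It draws $B=\lceil\sqrt n\log n\rceil$ fresh unlabelled points $x_i$ and sets

$$D_i=D_h(x_i),\qquad w_i=\hat\sigma(x_i)\,|\hat M^{-1/2}D_i|_A,\qquad\bar w=\frac1B\sum_iw_i.$$

It picks an index $\iota$ with probability proportional to $w_\iota$, asks for the label $Y$ of $x_\iota$, and forms

$$G=\frac1B\sum_i\hat\eta(x_i)D_i+\frac{\bar w}{w_\iota}\big(Y-\hat\eta(x_\iota)\big)D_\iota.\tag{11}$$

If $\bar w=0$, the query and the second term are omitted. Since $c|D_i|\le w_i\le C|D_i|$, we have $\mathrm EG=\mathrm E[\eta_gD_h]$ and $|G|\le\frac CB\sum_i|D_i|$. By (4), the last expression is at most $C/(Bb)$ times a binomial variable with mean $O(Bb)$. As $Bb\to\infty$, every moment of $G$ is bounded.

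The first term of (11) has variance $O(1/(Bb))=o(1)$. The second term has mean $o(1)$ by (9), and its matrix of second moments is

$$\mathrm E\Big[\bar w\cdot\frac1B\sum_i\tilde\sigma(x_i)^2\frac{D_iD_i^t}{w_i}\Big],\qquad\tilde\sigma^2=1-\eta_g^2+(\eta_g-\hat\eta)^2.\tag{12}$$

Both averages in (12) have variance $O(1/(Bb))$. By (9) their means tend to $S_A$ and $\int\sigma\,aa^t/|v|_A\,d\mu$ respectively. Therefore

$$\operatorname{Cov}(M^{-1/2}G)=\Sigma_A+o(1).\tag{13}$$

Let $k_0=\lceil\sqrt n\rceil$ and $k_1=n-n_0$. Starting from $h_{k_0}=\tilde h$, the learner computes an estimate $G_k$ at $h_k$ as in (11) and sets

$$h_{k+1}=h_k+\frac{\hat M^{-1}G_k}{k+1}.$$

It outputs $h_{k_1}$ if this lies in $H$, and $\tilde h$ otherwise.

To analyse the recursion, put $y_k=k(h_k-h_g)$ and $\xi_k=\hat M^{-1}(G_k-\mathrm E[G_k\mid h_k])$. As long as $|h_k-h^*|\le n^{-1/6}$, (10) gives

$$y_{k+1}=y_k+\xi_k+\omega_k,\qquad|\omega_k|\le\alpha_n\big(|y_k|/k+n^{-1/2}\big),$$

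for a deterministic sequence $\alpha_n\to0$. Freeze $y_k$ at the first exit of $h_k$ from this ball, setting $\xi_k=\omega_k=0$ from then on. We have $|y_{k_0}|=O(n^{3/10})$, and the $\xi_k$ are martingale differences with bounded moments. The inequalities of Burkholder and Minkowski in $L^{90}$ give

$$\|y_k\|_{90}\le Cn^{3/10}+C\sqrt k+\alpha_n\sum_{k_0\le i<k}\|y_i\|_{90}/i.$$

By induction, for large $n$ we get $\|y_k\|_{90}\le C(\sqrt k+n^{1/4}k^{1/10})$. In particular $\|y_k/k\|_{90}=O(n^{-1/5})$. An exit at time $k$ requires $|y_k/k|\ge n^{-1/6}/2$, which has probability $O(n^{-3})$. So the probability of any exit is $O(n^{-2})$.

The same estimates show that $y_{k_1}=\sum_k\xi_k+o(\sqrt n)$ in $L^{90}$. When there is no exit,

$$z(\hat h)-\psi(g)=\sqrt n\,M^{1/2}y_{k_1}/k_1.$$

Since $k_1\sim n$, (13) and the martingale central limit theorem give the limit law. An exit or a bad pilot sample contributes $o(1/n)$ to the expected excess error. Outside these events, (5) and the $L^{90}$ bound make $n\,e_g(\hat h)$ uniformly integrable. So its mean converges as claimed. ∎

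**Proof :**
(Theorem 1) Suppose $n\epsilon$ tends to a positive constant. Then $\mathcal N_L(\epsilon)$ contains, and is contained in, families $\{\eta_g:g\in\mathcal G_{L'}\}$ with $L'$ proportional to $L$. So Propositions 5 and 6 apply.

For (a), use Proposition 5 with $\ell(s)=\min(s,K)$. Every $\Sigma_A$ has trace at least $S^2$, so $V_\ell(\Sigma_A)\ge\inf\{V_\ell(\Sigma):\operatorname{tr}\Sigma=S^2\}$. This infimum tends to $S^2/2$ as $K\to\infty$, because $\mathrm E|Z|^4\le3(\operatorname{tr}\Sigma)^2$. Proposition 6 with $A=I$ attains $S^2/2$. Hence $\Lambda(\epsilon)\simeq S^2/(2\epsilon)$, which is (1) by Lemma 3.

For (b), let $Q>Q_\delta$ and choose an $A$ whose quantile in (3) is below $Q$. By Proposition 6 and (5), $\lceil Q/\epsilon\rceil$ labels suffice for small $\epsilon$.

Conversely, let $0<Q<Q'<Q_\delta$. Every $\Sigma_A$ can be scaled down to a covariance whose quantile is exactly $Q_\delta$. These covariances form a compact set, and for each of them $|Z|^2$ has a continuous, strictly increasing distribution function on $[0,\infty)$. So $\inf_AP(|Z|^2/2>Q')>\delta$, where $Z\sim N(0,\Sigma_A)$. Apply Proposition 5 with an $\ell$ that rises from $0$ at $Q$ to $1$ at $Q'$. For large $L$ and small $\epsilon$, it shows that $\lfloor Q/\epsilon\rfloor$ labels do not suffice. Thus $\Lambda(\epsilon,\delta)\simeq Q_\delta/\epsilon$.

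Now let $\delta\le1/20$. The Paley–Zygmund inequality gives $P(|Z|^2\ge\frac12\operatorname{tr}\Sigma)\ge1/12$, so $Q_\delta\ge S^2/4$. The component of $Z$ along a top eigenvector shows, by Lemma 4(i), that $Q_\delta$ is at least an absolute constant times $T^2\log\frac1\delta$. In the other direction, Gaussian concentration gives $|Z|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\|\Sigma\|\log\frac1\delta}$ with probability at least $1-\delta$. So Lemma 4(iii) yields

$$Q_\delta\le2S^2+8T^2\log\tfrac1\delta.$$

Together with Lemma 3, this proves (2). Also $\Delta/r\to S/T$, which is at least $1$, and is at most $\sqrt{\pi m/2}$ by Lemma 4(iii).

For (c), let $\nu'$ be the limit of the query distributions under $\eta$. The likelihood ratio (7) has second moment at most $e^{|u|^2}$ under $\eta$, so the same convergence holds under the prior used in (8). As $O_j$ is closed, $n_j/n\le\nu'(O_j)+o_P(1)$. In (8) take $\ell(s)=\min(s,K)$, and let $n$, $\rho$, $K$ and $\lambda$ tend to infinity in turn. We get

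$$\sup_L\limsup_{n\to\infty}\sup_{g\in\mathcal G_L}n\,\mathrm E_g\,e_g(\hat h)\ \ge\ \frac12\sum_j\frac{|\psi_j|^2}{\nu'(O_j)}.\tag{14}$$

For an optimal learner the left side is at most $S^2/2$. Put $\pi_j=|\psi_j|/S$. By (6), $\sum_j|\pi_j-\nu(\Gamma_j)|=O(\gamma)$, and so $\sum_j\pi_j=1-O(\gamma)$. Therefore

$$\Big(\sum_j|\pi_j-\nu'(O_j)|\Big)^2\le\sum_j\frac{(\pi_j-\nu'(O_j))^2}{\nu'(O_j)}\le2-2\sum_j\pi_j=O(\gamma).$$

Hence $\sum_j|\nu(\Gamma_j)-\nu'(O_j)|=O(\sqrt\gamma)$. The sets $O_j\supseteq\Gamma_j$ are disjoint and have diameter at most $2\gamma$, and the $\Gamma_j$ carry all but $O(\gamma)$ of $\nu$. Letting $\gamma\to0$ gives $\nu'=\nu$. ∎

**Remark 7.** The learner for part (a) needs no tuning, but the best $A$ in part (b) depends on the problem. For any $\gamma>0$, this dependence can be removed at the cost of a factor $1+\gamma$. By Lemma 4(ii), and the continuity and homogeneity of the quantile, it is enough to consider matrices whose condition number is bounded in terms of $m$, $\delta$ and $\gamma$. A fixed finite list of these suffices, since $\Sigma_A$ is unchanged by scaling $A$, and $A\preceq A'\preceq\kappa A$ implies $\Sigma_{A'}\preceq\kappa\Sigma_A$. One unlabelled block at $\tilde h$ estimates each $\Sigma_A$ consistently, by (12) with $\hat\sigma$ in place of $\tilde\sigma$. The learner then uses the best matrix on the list.

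**Remark 8.** For a passive learner $\nu'(\Gamma)=0$, so shrinking the $O_j$ shows that the left side of (14) is infinite. A margin-based learner that samples from $p$ in a shrinking band $|f(x,h)|\le b$, with $h\to h^*$, has $\nu'$ proportional to $\mu$. By part (c), it can be optimal only if $\sigma|v|$ is constant $\mu$-almost everywhere.

**Remark 9.** Let $X=(x_0,x')$ be uniform in the unit ball of $\mathbb R^{m+1}$, let $f=x_0+h^tx'$, and let $\eta=\tanh(\kappa x_0)$ with $\kappa>0$. If $p_0$ is the density of $x_0$ at zero, then $M=\kappa p_0I/(m+2)$, and (1) becomes

$$\Lambda(\epsilon)\simeq\frac{p_0\,m^2(m+2)}{2\kappa\,(m+1)^2\,\epsilon}.$$

The example in Remark 2 of [Mah11] corresponds to $m$ thresholds on disjoint unit intervals, each with density $1/m$. Its limiting disagreement coefficient is $2m$. If $\eta$ crosses zero with slope $\kappa_j$ at the $j$-th threshold, then $S=\sum_j(m\kappa_j)^{-1/2}$ and $T^2=\sum_j(m\kappa_j)^{-1}$. Equal slopes give $\Delta/r\to\sqrt m$, so the order of the bound in part (b) is attained. Slopes $\kappa_j=j^4$ keep this limit below $2$ for every $m$, although $\theta$ and the VC dimension are unchanged.
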